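# EXACT EXPONENTIAL REGRESSION AND OPTIMAL BIAS REDUCTION FOR EXTREME QUANTILES

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Bias-reduced estimators of extreme quantiles are derived from an exponential regression model for the log-spacings of the $k_n$ largest observations, which is usually justified up to a remainder term. We show that the model holds without remainder, in total variation and for every intermediate sequence $k_n$, if and only if the von Mises function is square integrable. This condition puts no bound on the bias, and the usual Weibull tail and Pareto-type distributions satisfy it. We then determine how far the bias can be reduced. For every convex class of log-quantile functions satisfying the condition uniformly, and at every probability level, a weighted combination of the threshold and the log-spacings is asymptotically minimax, with the exact constant. For Weibull tail-distributions with any number of bias terms, the minimax error and an estimator attaining it are given in closed form.*

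## 1. Introduction

Consider $n$ independent positive observations with distribution function $F=1-e^{-H}$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the ordered sample. We describe $F$ by its log-quantile function $q(y)=\log H^{-1}(y)$. The quantile of order $1-p_n$ is then given by $\log x_{p_n}=q(\log(1/p_n))$. Our leading example is the family of Weibull tail-distributions,
$$H^{-1}(y)=y^{\theta}\ell(y),\tag{1}$$
with $\theta>0$ and $\ell$ slowly varying. Let $k=k_n$ be an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$. For $1\le j\le k$, put
$$y_j=\log(n/j),\qquad S_j=j\,(\log X_{n-j+1,n}-\log X_{n-j,n}),\qquad Z_j=y_jS_j,$$
and let $S_0=\log X_{n-k,n}$ and $\tau_n=\log(1/p_n)/y_k$. Under (1), the classical estimator of $x_{p_n}$ (see Gardes and Girard, 2005) has the form
$$\widetilde x_{p_n}=X_{n-k+1,n}\,\tau_n^{\widetilde\theta_n},\qquad\text{for instance with }\ \widetilde\theta_n=\frac1k\sum_{j=1}^kZ_j.\tag{2}$$

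To reduce its bias, Diebolt et al. (2008a, 2008b) assume that $\log(\ell(\tau y)/\ell(y))\sim b(y)K_\rho(\tau)$, where $K_\rho(\tau)=\int_1^\tau t^{\rho-1}dt$ and $\rho<0$. When $y|b(y)|\to\infty$ and $\log k=o(\log n)$, they use the representation
$$Z_j=(\theta+b(y_k)x_j)f_j+o_{\mathbb P}(b(y_k)),\qquad x_j=y_k/y_j.\tag{3}$$
Here and below, $f_1,f_2,\dots$ are independent standard exponential variables. With $\widehat\theta_n$ and $\widehat b_n$ the least-squares intercept and slope of $Z_j$ on $x_j$, and a fixed $\rho^\#<0$, their estimator is
$$\widehat x_{p_n}=X_{n-k+1,n}\,\tau_n^{\widehat\theta_n}\exp\big(\widehat b_nK_{\rho^\#}(\tau_n)\big).\tag{4}$$
The method originates in the work of Beirlant et al. (1999, 2002) and Feuerverger and Hall (1999) on Pareto-type distributions. Later quantile estimators for light tails include those of de Valk (2016) and El Methni and Girard (2024).

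This approach raises two questions. The first is whether the log-spacings may really be treated as independent exponential variables. Formula (3) does not settle it: the $x_j$ have a spread of order $1/y_k$, so least squares can multiply the remainder by $y_k$. Asymptotic independence is known for a fixed number of spacings (Weissman, 1978; Nagaraja et al., 2015). Approximations in total variation are known when the approximating model is generalized Pareto (Reiss, 1989), but they require $k$ to be so small that the bias is negligible.

The second question is whether other weights, or a nonlinear method, would do better. Near a Pareto distribution, Drees (2001) obtained a white noise limit experiment, and deduced sharp minimax bounds for the tail index when the bias is bounded by a given function. Uniformly valid confidence intervals for Pareto-type tails are studied by Sasaki and Wang (2022) and Zhou (2026). Beirlant et al. (2006) give local lower bounds, which also cover the Weibull tail-coefficient. Each of these works treats a particular description of the bias.

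We answer the first question by a necessary and sufficient condition, and the second for all convex descriptions of the bias at once. The condition is the following.

**Assumption (M).** *For some $t>0$, the function $q$ is continuously differentiable on $[t,\infty)$, its derivative $a=q'$ is positive and locally absolutely continuous there, and*
$$\Lambda_q(t):=\int_t^\infty\kappa^2(y)\,dy<\infty,\qquad\text{where }\kappa=a'/a.$$

We set $\Lambda_q(t)=\infty$ when this regularity fails on $[t,\infty)$. The function $\kappa$ is the von Mises function of $\log X$: it is the derivative of the reciprocal hazard rate, evaluated at $q(y)$. Assumption (M) holds for the Gaussian, Gamma, Weibull, lognormal, Burr and log-gamma distributions, see Table 1 in the appendix.

Section 2 shows that (M) characterizes the exactness of the regression model. The minimax estimator is constructed in Section 3, and Section 4 gives explicit formulas for Weibull tail-distributions. All proofs are collected in Section 5.

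## 2. Exact exponential regression model

We write $\mathcal L(\cdot)$ for the law of a random vector and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Our first result holds for each sample size.

**Theorem 1.** *There is an absolute constant $C$ such that, whenever $1\le k\le n/3$ and $\Lambda_q(y_k-1)<\infty$,*
$$\big\|\mathcal L(S_0,S_1,\dots,S_k)-\mathcal L\big(S_0,a(y_1)f_1,\dots,a(y_k)f_k\big)\big\|\le C\,\Lambda_q(y_k-1)^{1/2}+e^{-k/2},$$
*where $f_1,\dots,f_k$ are independent of $S_0$.*

Under (M), the bound tends to zero for every intermediate sequence. Thus, on a suitable probability space, all the equalities $S_j=a(y_j)f_j$ hold simultaneously with probability tending to one. Any estimator, test or threshold selection rule based on the $k+1$ largest observations can therefore be studied in the regression model. On any class where $\Lambda_q(y_k-1)\to0$ uniformly, the two experiments are asymptotically equivalent in Le Cam's sense.

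The next theorem shows that (M) cannot be weakened, even if one asks only for independence.

**Theorem 2.** *Suppose that $F$ has a positive continuous density on a neighbourhood of $+\infty$. The following statements are equivalent.*

*(i) For every intermediate sequence, there are product measures $\Pi_n$ on $\mathbb R^{k}$ such that $\|\mathcal L(S_1,\dots,S_k)-\Pi_n\|\to0$.*

*(ii) For every intermediate sequence, $\|\mathcal L(S_1,\dots,S_k)-\mathcal L(a(y_1)f_1,\dots,a(y_k)f_k)\|\to0$.*

*(iii) Assumption (M) holds.*

For a Weibull tail-distribution, we take from now on $b(y)=y\ell'(y)/\ell(y)$. Then $a(y)=(\theta+b(y))/y$ and $\kappa=b'/(\theta+b)-1/y$, which gives the following form of (3).

**Corollary 1.** *Suppose that (1) holds, that $\ell$ is ultimately continuously differentiable and that $b(y)\to0$. The model*
$$Z_j=\big(\theta+b(\log(n/j))\big)f_j,\qquad 1\le j\le k,\tag{5}$$
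*is asymptotically exact in total variation for every intermediate sequence if and only if $b$ is ultimately locally absolutely continuous and $\int^\infty b'(y)^2dy<\infty$.*

**Remark 1.** Corollary 1 requires neither regular variation of $b$ nor a rate of decay for $b$, and it allows any $k=o(n)$. On the other hand, the second-order condition alone is not sufficient, as $b(y)=y^{-1/2}(1+\sin(y^2)/\log y)$ shows.

With (5), the effect of the remainder in (3) can be computed.

**Corollary 2.** *Suppose that (1) holds, with $b$ ultimately continuously differentiable and $yb'(y)/b(y)\to\rho<0$. Let $k$ be intermediate, $\sqrt k\,b(y_k)/y_k\to\lambda\ne0$ and $\tau_n\to\tau>1$. Then*
$$\frac{\sqrt k}{y_k}\big(\log\widehat x_{p_n}-\log x_{p_n}\big)\xrightarrow{d}\mathcal N\Big(\lambda\mu^*(\tau),\ \theta^2\big(K_{\rho^\#}(\tau)-\log\tau\big)^2\Big),$$
*with*
$$\mu^*(\tau)=K_{\rho^\#}(\tau)-K_\rho(\tau)+(1+\rho)\big(\log\tau-K_{\rho^\#}(\tau)\big).$$

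The last term is absent from Theorem 1(ii) of Diebolt et al. (2008b, arXiv version). It vanishes when $\rho=-1$, as in their Gaussian and Gamma examples. It has to be included for their distributions $\mathcal D(\alpha,\beta)$, for which $-1<\rho<0$.

## 3. Optimal bias-reduced extreme quantile estimator

Let $\mathcal Q_n$ be a nonempty convex set of log-quantile functions such that
$$\Lambda_n:=\sup_{q\in\mathcal Q_n}\Lambda_q(y_k-1)\to0.\tag{6}$$
Many assumptions on the bias define convex sets. Examples are bounds on $b$ or on its derivatives, expansions with given exponents and a bounded remainder, constraints of sign or monotonicity, and any intersection of these. The same is true for Pareto-type tails. Condition (6) follows, for instance, from the convex constraint $y|a'(y)|\le Ca(y)$ on a fixed half-line.

We wish to estimate an affine functional $T_n(q)$. The main case is $T_n(q)=\log x_{p_n}$, with no restriction on $p_n$. The Weibull tail-coefficient and the positive extreme value index are also affine in $q$.

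Fix $0<\alpha<1/2$ and let $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Following Huber (1968), we define the minimax error $R_n(\alpha)$ as the infimum of the numbers $r\ge0$ for which some estimator $\check T$, based on the $k+1$ largest observations, satisfies
$$\mathbb P_q(\check T>T_n(q)+r)\le\alpha\quad\text{and}\quad\mathbb P_q(\check T<T_n(q)-r)\le\alpha\qquad\text{for all }q\in\mathcal Q_n.\tag{7}$$
Equivalently, $2R_n(\alpha)$ is the smallest maximal length of a confidence interval that misses on each side with probability at most $\alpha$.

The approximate means and standard deviations of $S_0,\dots,S_k$ are
$$\mu_0(q)=q(y_k),\quad\sigma_0(q)=a(y_k)/\sqrt k,\qquad\mu_j(q)=\sigma_j(q)=a(y_j)\quad(1\le j\le k).$$
Define
$$d_n^2(q,\tilde q)=\sum_{j=0}^k\frac{(\mu_j(\tilde q)-\mu_j(q))^2}{\sigma_j(q)\sigma_j(\tilde q)},\qquad
\omega_n(\epsilon)=\sup\{T_n(\tilde q)-T_n(q):\ q,\tilde q\in\mathcal Q_n,\ d_n(q,\tilde q)\le\epsilon\}.$$

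The estimator is built in two steps. Choose integers $M=M_n\to\infty$ with $M^2\le k$ and $\Lambda_n\log M\to0$. Let $J$ be the set of multiples of $M$ in $\{1,\dots,k\}$, and let $I=\{0,\dots,k\}\setminus J$.

First, the spacings indexed by $J$ are used to estimate the noise level. For $1\le j\le k$, put $N_j=\max(M,\lfloor j/M\rfloor)$. Let $\widehat\sigma_j$ be the average of the $S_{iM}$ over $N_j/2<i\le N_j$, rounded down to an integer power of $e^{1/M}$, and let $\widehat\sigma_0=\widehat\sigma_k/\sqrt k$. The rounding makes these values countable, so that no question of measurability arises. With $\delta_n=(2\Lambda_n\log M)^{1/2}+2M^{-1/4}$, define the convex set
$$\widehat{\mathcal Q}=\{q\in\mathcal Q_n:\ e^{-\delta_n}\widehat\sigma_j\le\sigma_j(q)\le e^{\delta_n}\widehat\sigma_j\ \text{ for }0\le j\le k\}.$$

Second, choose $c\in\mathbb R$ and $w\in\mathbb R^I$ to minimize the convex criterion
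$$\sup_{q\in\widehat{\mathcal Q}}\Big|c+\sum_{j\in I}w_j\frac{\mu_j(q)}{\widehat\sigma_j}-T_n(q)\Big|+z|w|,\tag{8}$$
where $|w|$ is the Euclidean norm. This is the maximal bias plus $z$ standard deviations. Let $\widehat r_n$ be the minimum, and put
$$\widehat T_n=c+\sum_{j\in I}w_jS_j/\widehat\sigma_j.$$
If $\widehat{\mathcal Q}$ is empty, or one of the averages is zero, set $\widehat T_n=\widehat r_n=0$.

**Theorem 3.** *Let $k$ be intermediate, let $\mathcal Q_n$ be convex and satisfy (6), and let $T_n$ be affine with $\omega_n(2z)<\infty$. Then*

*(i) $R_n(\alpha)=(\tfrac12+o(1))\,\omega_n(2z)$;*

*(ii) $\widehat r_n\le(\tfrac12+o(1))\,\omega_n(2z)$, with a nonrandom $o(1)$, and for both choices of sign*
$$\limsup_{n\to\infty}\ \sup_{q\in\mathcal Q_n}\mathbb P_q\big(\pm(\widehat T_n-T_n(q))>\widehat r_n\big)\le\alpha.$$

Thus no function of the $k+1$ largest observations improves on $\widehat T_n$, even by a constant factor. In the quantile case, $\exp(\widehat T_n\pm\widehat r_n)$ are confidence limits for $x_{p_n}$ which are uniformly valid as $n\to\infty$, without undersmoothing. The sequence $k$ only limits the data available, since (8) itself balances bias against variance.

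**Remark 2.** The duality between (8) and a modulus of continuity is due to Donoho (1994) for Gaussian observations; see also Armstrong and Kolesár (2018). Results for convex sets of densities, such as those of Donoho and Liu (1991), do not apply here, because a convex set of quantile functions need not be closed under mixtures. Theorem 1 supplies the linear structure that the duality needs. Classes with unknown exponents are in general not convex. Theorem 1 applies to them, but Theorem 3 only covers their convex hulls.

## 4. Application to Weibull tail-distributions

Let $D=y\,d/dy$ and $\vartheta=Dq$, so that $\vartheta=\theta+b$ under (1). Fix an integer $m\ge0$ and negative numbers $\rho_1,\dots,\rho_m,\rho$, not necessarily distinct, and put
$$P(D)=D(D-\rho_1)\cdots(D-\rho_m).$$
Given positive constants $t_0,A,A'$ and $0<\theta_-<\theta_+$, let $\mathcal C$ be the set of log-quantile functions that are of class $C^{m+1}$ on $[t_0,\infty)$, with $\vartheta^{(m)}$ locally absolutely continuous, and that satisfy, almost everywhere on this half-line,
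$$\theta_-\le\vartheta\le\theta_+,\qquad|D\vartheta|\le A',\qquad|P(D)\vartheta(y)|\le Ay^\rho.$$
When $\rho<\min_i\rho_i$, the last condition means that $b$ is a combination of the powers $y^{\rho_i}$, up to a smooth remainder of order $y^\rho$. Repeated exponents produce logarithmic factors.

Let $\widehat\vartheta$ be the least-squares fit to the points $(y_j,Z_j)$, $1\le j\le k$, in the $(m+1)$-dimensional space $\ker P(D)$. Define
$$\widehat x^{(m)}_{p_n}=X_{n-k+1,n}\exp\int_{y_k}^{\log(1/p_n)}\widehat\vartheta(y)\,\frac{dy}y.$$
For $m=0$ this is (2). For $m=1$ and $\rho_1=-1$, it is (4) with $\rho^\#=-1$.

Write $e_\beta(t)=e^{\beta t}$, let $*$ denote convolution on $[0,\infty)$, and put
$$\Gamma_0=1,\qquad\Gamma_i=\Gamma_{i-1}*e_{\rho_i}\quad(1\le i\le m),\qquad g=1*\Gamma_m*e_\rho.$$

**Theorem 4.** *Take $k=\lceil(\log n)^{2(m+1-\rho)}\rceil$, let $p_n$ be any positive sequence with $np_n/k\to0$, and put*
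$$r_n=A(\log n)^\rho\,g(\log\tau_n).$$
*For every $0<\eta<1$,*

*(i) $\displaystyle\sup_{q\in\mathcal C}\mathbb P_q\big(|\log\widehat x^{(m)}_{p_n}-\log x_{p_n}|>(1+\eta)r_n\big)\to0$;*

*(ii) every estimator $\check T_n$ based on the whole sample satisfies*
$$\liminf_{n\to\infty}\ \sup_{q\in\mathcal C}\mathbb P_q\big(|\check T_n-\log x_{p_n}|>(1-\eta)r_n\big)\ge\tfrac12.$$

**Remark 3.** The same $k$ is optimal at all these levels, and the estimator does not depend on $A$, $A'$ or $\theta_\pm$. For $p_n=n^{-\tau}$ with $\tau>1$, we have $r_n\sim Ag(\log\tau)(\log n)^\rho$. When $np_n$ tends to a positive constant,
$$r_n\sim\frac{A}{(m+2)!}\,\big\{2(m+1-\rho)\log\log n\big\}^{m+2}\,(\log n)^{\rho-m-2}.$$
This second case corresponds to return periods comparable with the length of the record. It is excluded by the usual condition $\liminf\tau_n>1$. If $D^ib=O(y^\rho)$ for $i\le m+1$, then $P(D)\vartheta=O(y^\rho)$ whatever the $\rho_i$. At such levels, each fitted term therefore gains a factor of order $\log\log n/\log n$, even when its exponent is misspecified.

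## 5. Proofs

The letter $C$ denotes a constant which may change from line to line.

**Proof of Theorem 1.** Put $t=y_k-1>0$ and $\Lambda=\Lambda_q(t)$. We may assume $\Lambda\le1$. By Rényi's representation, we may take
$$\log X_{n-j+1,n}=q(E_j),\qquad E_j=\sum_{i=j}^n\xi_i/i,$$
with independent standard exponential $\xi_i$. Let $\Omega=\{E_{k+1}\ge t\}$. On its complement, a binomial variable with mean $ek$ is at most $k$. Chernoff's bound gives $\mathbb P(\Omega^c)\le e^{(2-e)k}\le e^{-k/2}$.

We first compute a Kullback–Leibler divergence exactly. Condition on a value of $E_{k+1}$ in $[t,\infty)$. Since
$$S_j=j\{q(E_{j+1}+\xi_j/j)-q(E_{j+1})\},$$
the map $(\xi_1,\dots,\xi_k)\mapsto(S_1,\dots,S_k)$ is injective, and its Jacobian matrix is triangular with diagonal entries $a(E_j)$. The conditional density of $(S_1,\dots,S_k)$ at the observed point is thus $\prod_je^{-\xi_j}/a(E_j)$. The logarithm of its ratio to the density of $(a(y_j)f_j)_{j\le k}$ is
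$$\sum_{j=1}^k\Big(\frac{S_j}{a(y_j)}-\xi_j-\Delta_j\Big),\qquad\Delta_j=\log\frac{a(E_j)}{a(y_j)}.$$
By Fubini's theorem,
$$\mathbb E(S_j\mid E_{j+1})=j\int_0^\infty a(E_{j+1}+s)e^{-js}ds=\mathbb E(a(E_j)\mid E_{j+1}).$$
The conditional divergence is therefore
$$\mathcal K=\sum_{j=1}^k\mathbb E\big(e^{\Delta_j}-1-\Delta_j\mid E_{k+1}\big).\tag{9}$$
All the terms are integrable, because $|\Delta_j|\le|E_j-y_j|^{1/2}$ by the Cauchy–Schwarz inequality.

To bound (9), let $\zeta_j=\sqrt j\,|E_j-y_j|$. We have $0\le\mathbb EE_j-y_j\le1/j$ and $\sum_{i\ge j}i^{-2}\le2/j$. Moreover, $\mathbb Ee^{s(\xi_i-1)}\le e^{s^2}$ for $|s|\le1/2$. These facts give $\mathbb Ee^{\zeta_j/2}\le2e$. On $\Omega$, the Cauchy–Schwarz inequality also gives
$$\Delta_j^2\le\frac{\zeta_j}{\sqrt j}\int_t^\infty\kappa^2(y)\,\mathbf 1\{\sqrt j\,|y-y_j|\le\zeta_j\}\,dy.$$
Use $e^x-1-x\le x^2e^{|x|}$ and $\zeta e^{\sqrt\zeta}\le Ce^{\zeta/4}$, and bound the indicator by $\exp\{(\zeta_j-\sqrt j|y-y_j|)/4\}$. We obtain
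$$\mathbb E(\mathcal K\mathbf 1_\Omega)\le C\int_t^\infty\kappa^2(y)\sum_{j=1}^kj^{-1/2}e^{-\sqrt j|y-y_j|/4}\,dy.\tag{10}$$
With $r=(ne^{-y})^{1/2}$, the cases $r\le2\sqrt j$ and $r>2\sqrt j$ show that
$$\sqrt j\,|y-y_j|=2\sqrt j\,|\log(\sqrt j/r)|\ge\min(|\sqrt j-r|,\sqrt j).$$
For each integer $i\ge1$, the sum of $j^{-1/2}$ over $i\le\sqrt j<i+1$ is at most 3. Hence the sum in (10) is bounded by an absolute constant, and $\mathbb E(\mathcal K\mathbf 1_\Omega)\le C\Lambda$.

Finally, $S_0$ is a function of $E_{k+1}$. By Pinsker's and Jensen's inequalities, the distance in the theorem is at most $\mathbb P(\Omega^c)+\{\mathbb E(\mathcal K\mathbf 1_\Omega)/2\}^{1/2}$. ∎

**Proof of Theorem 2.** Theorem 1 shows that (iii) implies (ii), and (ii) clearly implies (i). Assume (i). The idea, as in the Feldman–Hájek criterion for Gaussian measures, is to bound a sum of squared correlations.

*Step 1: passage to a Gaussian process.* Choose $\eta>0$ such that $-8\log(1-3\eta)=1/144$. Let $\pi(n,k)$ be the distance from $\mathcal L(S_1,\dots,S_k)$ to the set of product measures. There are arbitrarily large $t_0$ with
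$$\liminf_{n\to\infty}\pi(n,\lfloor ne^{-t_0}\rfloor)<\eta,$$
since otherwise letting $t_0$ grow slowly with $n$ would contradict (i). Fix such a $t_0\ge1$, with $a$ continuous and positive on $[t_0-1,\infty)$.

Let $t_0<t_1<\dots<t_N$ and $j_l=\lfloor ne^{-t_l}\rfloor$. By the central limit theorem for sample quantiles, the variables $\sqrt n(\log X_{n-j_l,n}-q(t_l))$ converge jointly to $G(t_l)$, where
$$G(t)=a(t)B(v(t)),\qquad v(t)=e^t-1,$$
and $B$ is a standard Brownian motion. Put $V_l=G(t_l)-G(t_{l-1})$ for $1\le l\le N$.

The sample counterparts of the $V_l$ depend on disjoint blocks of spacings. If a law is within $\eta$ of a product measure, then, for any splitting of the coordinates into two groups, it is within $3\eta$ of the product of the two marginals. Total variation is lower semicontinuous under weak convergence. Hence, for every $U\subset\{1,\dots,N\}$,
$$\|\mathcal L(V_U,V_{U^c})-\mathcal L(V_U)\otimes\mathcal L(V_{U^c})\|\le3\eta.\tag{11}$$

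*Step 2: the correlations are square summable.* Let $\Sigma$ be the correlation matrix of $V$, which is nonsingular. Let $r_i$ be the canonical correlations between $V_U$ and $V_{U^c}$. The Hellinger affinity of the two laws in (11) is at least $1-3\eta$, and it equals
$$\prod_i\frac{(1-r_i^2)^{1/4}}{(1-r_i^2/4)^{1/2}}\le\exp\Big(-\frac18\sum_ir_i^2\Big),$$
where we used $1-r^2\le(1-r^2/4)^4$. Thus $\sum r_i^2\le1/144$. In terms of the Frobenius and operator norms, it follows that $\|\Sigma_{U,U^c}\|_F\le\|\Sigma\|_{op}/12$.

The average of $\|\Sigma_{U,U^c}\|_F^2$ over all $U$ is $\|\Sigma-\mathrm{Id}\|_F^2/4$. Therefore $\|\Sigma-\mathrm{Id}\|_F\le(1+\|\Sigma-\mathrm{Id}\|_F)/6$, that is, $\|\Sigma-\mathrm{Id}\|_F\le1/5$. In particular, the eigenvalues of every principal submatrix of $\Sigma$ are at least $4/5$. Let $c_l$ be the largest correlation of $V_l$ with a linear combination of $V_1,\dots,V_{l-1}$. Then
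$$\sum_{l=2}^Nc_l^2\le\frac54\sum_{i<l}\Sigma_{il}^2\le\frac1{40}.\tag{12}$$

*Step 3: regularity of $a$.* Let $\psi=a\sqrt v$ be the standard deviation of $G$. Take an interval $[s,s']\subset(t_0,\infty)$ on which $\psi\ge2\psi(t_0)$, and a partition $s=t_1<\dots<t_N=s'$. Write $a_l,v_l,\psi_l$ for the values at $t_l$. For $l\ge2$,
$$\operatorname{Cov}\big(V_l,G(t_{l-1})-G(t_0)\big)=(a_l-a_{l-1})(a_{l-1}v_{l-1}-a_0v_0),$$
$$\operatorname{Var}V_l=(a_l-a_{l-1})^2v_{l-1}+a_l^2(v_l-v_{l-1}).$$
Here $a_{l-1}v_{l-1}-a_0v_0\ge\psi_{l-1}\sqrt{v_{l-1}}/2$, and the standard deviation of $G(t_{l-1})-G(t_0)$ is at most $3\psi_{l-1}/2$. Consequently
$$c_l^2\ge\frac19\,\frac{\chi_l}{1+\chi_l},\qquad\chi_l=\frac{(a_l-a_{l-1})^2\,v_{l-1}}{a_l^2\,(v_l-v_{l-1})}.$$
By (12), $\sum\chi_l\le1$. Since $a$ is continuous and $v/v'\ge1-e^{-1}$, every sufficiently fine partition satisfies
$$\sum_{l=2}^N\frac{(\log a_l-\log a_{l-1})^2}{t_l-t_{l-1}}\le2.$$
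The piecewise linear interpolants of $\log a$ thus converge uniformly, with derivatives bounded in $L^2$. By weak compactness, $\log a$ is absolutely continuous on $[s,s']$ and $\int_s^{s'}\kappa^2\le2$. This yields
$$\log\frac{\psi(s')}{\psi(s)}\ge\frac{s'-s}2-\sqrt{2(s'-s)}\ge-1.\tag{13}$$

The right endpoint of $F$ is infinite, so $\int^\infty a=\infty$ and $\psi$ is unbounded. Choose $s>t_0$ with $\psi(s)>2e\,\psi(t_0)$. By (13), there can be no first point $s'>s$ at which $\psi=2\psi(t_0)$. The preceding bound therefore holds for all $s'>s$, and $\Lambda_q(s)\le2$. ∎

**Proof of Corollary 2.** Put $u=y_k$. The function $|b|$ is regularly varying with index $\rho$, so $b'$ is square integrable at infinity and $\log k=O(\log u)$. We may thus work in model (5). Uniformly in $j\le k$,
$$u(1-x_j)=(1+o(1))\log(k/j),\qquad b(y_j)=b(u)\{1+(\rho+o(1))(1-x_j)\}.$$
Writing $\bar x$ for the mean of the $x_j$, we get $\sum(x_j-\bar x)^2\sim k/u^2$ and $\sum(1-x_j)^2\sim2k/u^2$. The Cauchy–Schwarz inequality and Lyapounov's theorem give
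$$\widehat b_n=-(\rho+o(1))\,b(u)+\theta uk^{-1/2}N_n,\qquad N_n\xrightarrow{d}\mathcal N(0,1).$$
Moreover,
$$\widehat\theta_n+\widehat b_n=\widetilde\theta_n+(1-\bar x)\widehat b_n=\theta+b(u)+o_{\mathbb P}(b(u)).$$
Finally, $\log X_{n-k+1,n}-q(u)=O_{\mathbb P}(1/(u\sqrt k))$ and $\log x_{p_n}-q(u)=\theta\log\tau_n+b(u)(K_\rho(\tau)+o(1))$. Hence
$$\log\widehat x_{p_n}-\log x_{p_n}=b(u)\big(\log\tau-K_\rho(\tau)\big)+\widehat b_n\big(K_{\rho^\#}(\tau)-\log\tau\big)+o_{\mathbb P}(b(u)).$$
Substituting the expansion of $\widehat b_n$ gives the result. ∎

The proof of Theorem 3 uses three lemmas. In each of them, $k$ is intermediate and (6) holds.

**Lemma 1.** *Uniformly in $q\in\mathcal Q_n$, the law of $(S_0,\dots,S_k)$ is within $o(1)$ in total variation of that given by*
$$S_j=\mu_j(q)+\sigma_j(q)\varepsilon_j,\qquad0\le j\le k,\tag{14}$$
*where the $\varepsilon_j$ are independent, $\varepsilon_0$ is standard normal and $\varepsilon_j=f_j-1$ for $j\ge1$.*

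*Proof.* By Theorem 1, only the law of $S_0$ has to be considered. Take any sequence $q_n\in\mathcal Q_n$. The variable $e^{-E_{k+1}}$ has the Beta$(k+1,n-k)$ law. By Stirling's formula, the density of $W=\sqrt k(E_{k+1}-y_k)$ converges locally uniformly to the standard normal density. On $\{|W|\le\sqrt k\}$,
$$\frac{S_0-\mu_0}{\sigma_0}=\int_0^W\frac{a(y_k+x/\sqrt k)}{a(y_k)}\,dx,$$
and the integrand lies between $e^{-\sqrt{\Lambda_n}}$ and $e^{\sqrt{\Lambda_n}}$. A change of variables and Scheffé's lemma conclude the proof. ∎

For $q,\tilde q\in\mathcal Q_n$, put $\phi=\log(\tilde q'/q')$ and $\phi_j=\phi(y_j)$. For $j\ge1$, the $j$th term of $d_n^2(q,\tilde q)$ equals $4\sinh^2(\phi_j/2)$, which is at least $\phi_j^2$.

**Lemma 2.** *For all $q,\tilde q\in\mathcal Q_n$,*
$$\max_{1\le j\le k}|\phi_j|\le\frac{d_n(q,\tilde q)}{\sqrt M}+2\sqrt{\Lambda_n\log M},\tag{15}$$
$$\sum_{j\in J}\phi_j^2\le\frac2{M-1}\sum_{j\in I\setminus\{0\}}\phi_j^2+8\Lambda_n\log M.\tag{16}$$
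*Moreover, for fixed $0<\epsilon<\epsilon'$,*
$$\omega_n(\epsilon')\le(\epsilon'/\epsilon+o(1))\,\omega_n(\epsilon).\tag{17}$$

*Proof.* We have $\int_{y_k}^\infty\phi'^2\le4\Lambda_n$. For a run of $M$ consecutive indices, the points $y_j$ span an interval $Y$ of length at most $\log M$. Within the run, $(\phi_j-\phi_l)^2\le\log M\int_Y\phi'^2$.

Every index belongs to such a run, and every run contains an $l$ with $\phi_l^2\le d_n^2/M$. This proves (15). For $j\in J$, average the inequality $\phi_j^2\le2\phi_l^2+2(\phi_j-\phi_l)^2$ over $j-M<l<j$. The corresponding intervals $Y$ are disjoint, so summing over $J$ gives (16).

If $d_n(q,\tilde q)\le\epsilon'$ and $0\le t\le1$, then (15) gives $d_n(q,(1-t)q+t\tilde q)\le t\epsilon'(1+o(1))$, uniformly in the pair. Take $t=\epsilon/\epsilon'-o(1)$. Since $\mathcal Q_n$ is convex and $T_n$ is affine, (17) follows. ∎

**Lemma 3.** *Let $q_n,\tilde q_n\in\mathcal Q_n$ with $d_n(q_n,\tilde q_n)\to d<\infty$. Among tests of $q_n$ against $\tilde q_n$ based on $(S_0,\dots,S_k)$, the smallest sum of the two error probabilities tends to $2\Phi(-d/2)$.*

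*Proof.* By Lemma 1 we may work in (14). By (15), $\max_j|\phi_j|\to0$, and in particular $\sigma_0(\tilde q_n)/\sigma_0(q_n)\to1$. Put $\phi_0=(\mu_0(\tilde q_n)-\mu_0(q_n))/\sigma_0(q_n)$, so that $\sum_{j=0}^k\phi_j^2\to d^2$. Under $q_n$, the log-likelihood ratio is
$$L_n=\phi_0\varepsilon_0-\frac{\phi_0^2}2+\sum_{j=1}^k\big\{(1-e^{-\phi_j})\varepsilon_j+1-e^{-\phi_j}-\phi_j\big\}+o_{\mathbb P}(1).$$
Lindeberg's theorem gives $L_n\xrightarrow{d}\mathcal N(-d^2/2,d^2)$. The smallest sum of errors is $\mathbb E\min(1,e^{L_n})$, which converges to $2\Phi(-d/2)$. ∎

**Proof of Theorem 3.** *Step 1: lower bound.* Fix $0<\epsilon<2z$, so that $2\Phi(-\epsilon/2)>2\alpha$. By Lemma 3 and a subsequence argument, for large $n$ no pair with $d_n(q,\tilde q)\le\epsilon$ admits a test with both error probabilities at most $\alpha$. But if (7) holds and $T_n(\tilde q)-T_n(q)>2r$, rejecting $q$ when $\check T>T_n(q)+r$ is such a test. Thus $R_n(\alpha)\ge\omega_n(\epsilon)/2$. Applying (17) and letting $\epsilon\uparrow2z$, we obtain
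$$R_n(\alpha)\ge(\tfrac12-o(1))\,\omega_n(2z).$$

*Step 2: the value of (8).* Suppose that $\widehat{\mathcal Q}$ is nonempty. Put $\nu(q)=(\mu_j(q)/\widehat\sigma_j)_{j\in I}$ and
$$\mathcal A=\{(\nu(\tilde q)-\nu(q),\,T_n(\tilde q)-T_n(q)):\ q,\tilde q\in\widehat{\mathcal Q}\},\qquad\widehat\omega=\sup\{t:(x,t)\in\mathcal A,\ |x|\le2z\}.$$
For a pair with $|x|\le2z$, the terms of $d_n^2$ indexed by $I$ sum to at most $4z^2e^{2\delta_n}$. Those indexed by $J$ sum to $o(1)$, by (16). Hence (17) gives
$$\widehat\omega\le\omega_n(2z+o(1))\le(1+o(1))\,\omega_n(2z),\tag{18}$$
with nonrandom error terms.

The set $\mathcal A$ is convex and symmetric. After minimization in $c$, criterion (8) becomes
$$\tfrac12\sup_{(x,t)\in\mathcal A}(t-\langle w,x\rangle)+z|w|,$$
which is at least $\widehat\omega/2$ by the Cauchy–Schwarz inequality. On the other hand, $\mathcal A$ is disjoint from the open convex set $\{|x|<2z,\ t>\widehat\omega\}$. By separation, there is a nonzero pair $(w,\beta)$ with $\beta\ge0$ such that $\beta t-\langle w,x\rangle\le\beta\widehat\omega-2z|w|$ on $\mathcal A$. As $0\in\mathcal A$, we cannot have $\beta=0$. Normalizing to $\beta=1$,
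$$t-\langle w,x\rangle\le\widehat\omega-2z|w|\qquad\text{for all }(x,t)\in\mathcal A.\tag{19}$$
The minimum of (8) is therefore attained, it equals $\widehat r_n=\widehat\omega/2$, and every minimizer satisfies (19). With (18), this proves the first claim of (ii).

*Step 3: no spacing has a large weight.* Let $w\ne0$ be a minimizer. Take $(x^{(i)},t^{(i)})\in\mathcal A$ with $|x^{(i)}|\le2z$ and $t^{(i)}\to\widehat\omega$. By (19), $\liminf\langle w,x^{(i)}\rangle\ge2z|w|$, which forces $x^{(i)}\to2zw/|w|$. By the definition of $\widehat{\mathcal Q}$, we have $|x_j^{(i)}|\le2\sinh\delta_n$ for $j\ge1$. Hence
$$\max_{j\in I\setminus\{0\}}|w_j|\le z^{-1}|w|\sinh\delta_n.\tag{20}$$

*Step 4: error probabilities.* By Lemma 1 we may work in (14). The indices $iM$ entering $\widehat\sigma_j$ satisfy $|y_{iM}-y_j|\le2\log M$. Let $\bar f_N$ be the average of the $f_{iM}$ over $N/2<i\le N$. Then
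$$\max_j\Big|\log\frac{\widehat\sigma_j}{\sigma_j(q)}\Big|\le\sqrt{2\Lambda_n\log M}+\frac1M+\sup_{N\ge M}|\log\bar f_N|.$$
By Chernoff's bound, the last term exceeds $M^{-1/4}$ with probability at most $\sum_{N\ge M}2e^{-N/(C\sqrt M)}$, which tends to zero. Thus $q\in\widehat{\mathcal Q}$ with probability tending to one, uniformly in $q$.

Condition on $(S_j)_{j\in J}$, and suppose that $q\in\widehat{\mathcal Q}$. The law of $(\varepsilon_j)_{j\in I}$ is unchanged, and by (8),
$$\Big|\widehat T_n-T_n(q)-\sum_{j\in I}w_j\frac{\sigma_j(q)}{\widehat\sigma_j}\varepsilon_j\Big|\le\widehat r_n-z|w|.$$
If $w=0$, the error is at most $\widehat r_n$. Otherwise, divide the sum by $|w|$. Its variance tends to one, its term of index 0 is normal, and by (20) the third absolute moments of the other terms add up to $O(\delta_n)$. It is therefore asymptotically standard normal, uniformly in $q$ and in the conditioning values. This proves (ii).

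To finish, apply (ii) with a level $\alpha'<\alpha$ and $z'=\Phi^{-1}(1-\alpha')$. For large $n$, it gives $R_n(\alpha)\le(\frac12+o(1))\omega_n(2z')$. Using (17) and letting $\alpha'\uparrow\alpha$ completes the proof of (i). ∎

**Proof of Theorem 4.** On $\mathcal C$ we have $\kappa=(D\vartheta/\vartheta-1)/y$, so (6) holds. Put $u=y_k$ and $s=\log\tau_n$, and write $\bar t=\min(t,1)$ for $t>0$. Then $u\sim\log n$ and $k^{-1/2}\sim u^{\rho-m-1}$. Also $u\bar s\to\infty$, because $s=\log\{1+u^{-1}\log(k/(np_n))\}$.

Since all the exponents are negative, the definitions give $\Gamma_i(t)\sim t^i/i!$ as $t\to0$, and
$$0\le\Gamma_i(t)\le C\bar t^{\,i},\qquad0\le g'(t)\le C\bar t^{\,m+1},\qquad|g''(t)|\le C,\qquad g(t)\ge t\,\bar t^{\,m+1}/C.\tag{21}$$

(i) We work in (14), where $Z_j=\vartheta(y_j)f_j$. All $O_{\mathbb P}$-terms are uniform on $\mathcal C$. Let $\vartheta_0\in\ker P(D)$ have the same derivatives of orders $0,\dots,m$ as $\vartheta$ at $u$, and put $h=\vartheta-\vartheta_0$. Variation of constants gives, for $t\ge0$,
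$$|h(ue^t)|=\Big|\int_0^t\Gamma_m(t-x)\,(P(D)\vartheta)(ue^x)\,dx\Big|\le Au^\rho g'(t).\tag{22}$$
We split the error into three terms:
$$\log\widehat x^{(m)}_{p_n}-\log x_{p_n}=\{S_0+S_k/k-q(u)\}+\int_0^s(\widehat\vartheta-\vartheta_0)(ue^t)\,dt-\int_0^sh(ue^t)\,dt=:B_1+B_2+B_3.$$
By (22), $|B_3|\le Au^\rho g(s)\sim r_n$. By (21), $r_n\ge u^\rho s\,\bar s^{\,m+1}/C$, so that
$$B_1=O_{\mathbb P}\big(u^{-1}k^{-1/2}\big)=O_{\mathbb P}\big(r_n(u\bar s)^{-m-2}\big)=o_{\mathbb P}(r_n).$$

For $B_2$, let $\|f\|_k^2=k^{-1}\sum_{j=1}^kf(y_j)^2$. In this norm, $\widehat\vartheta-\vartheta_0$ is the orthogonal projection on $\ker P(D)$ of the vector with entries $h(y_j)+\vartheta(y_j)\varepsilon_j$. The projection of the noise has expected squared norm at most $(m+1)\theta_+^2/k$. Next, $\log(y_j/u)\le u^{-1}\log(k/j)$, and for real $K>0$ and integer $N\ge0$,
$$\sum_{1\le j\le K}\log^N(K/j)\le N!\,K.\tag{23}$$
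With (21) and (22), this gives $\|h\|_k\le Cu^{\rho-m-1}$. Hence $\|\widehat\vartheta-\vartheta_0\|_k=O_{\mathbb P}(u^{\rho-m-1})$.

The functions $u^i\Gamma_i(\log(y/u))$, $0\le i\le m$, form a basis of $\ker P(D)$ on $[u,\infty)$. Since $\log k=o(u)$, their values at $y_j$ are $(1+o(1))\log^i(k/j)/i!$, uniformly in $j$. Their Gram matrix thus converges to that of the functions $t^i/i!$ in $L^2(e^{-t}dt)$, which is positive definite. The coordinates of $\widehat\vartheta-\vartheta_0$ in this basis are therefore $O_{\mathbb P}(u^{\rho-m-1})$, and (21) yields
$$B_2=O_{\mathbb P}\Big(u^{\rho-m-1}s\sum_{i=0}^m(u\bar s)^i\Big)=O_{\mathbb P}\Big(\frac{r_n}{u\bar s}\Big)=o_{\mathbb P}(r_n).$$
This proves (i).

(ii) Let $u'=u+(u\bar s)^{1/2}$, fix $\theta\in(\theta_-,\theta_+)$, and define
$$q_\pm(y)=\theta\log y\pm A(u')^\rho g\big(\log^+(y/u')\big).$$
The corresponding functions $\vartheta_\pm$ satisfy $P(D)\vartheta_\pm=\pm Ay^\rho\mathbf 1\{y>u'\}$ almost everywhere. Since $g'$ vanishes to order $m+1$ at zero, they have the required smoothness, and (21) shows that $q_\pm\in\mathcal C$ for large $n$.

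The two functions agree at $y_k$. By (21) and (23),
$$d_n^2(q_+,q_-)\le Cu^{2(\rho-m-1)}\sum_{j:\,y_j>u'}(y_j-u')^{2m+2}\le Cu^{2(\rho-m-1)}ke^{-(u'-u)}\to0.$$
By Lemma 3, the total variation distance between the two laws of the $k+1$ largest observations tends to zero. Given these observations, the others form an ordered sample from $F$ truncated at $X_{n-k,n}$. This conditional law is the same under $q_+$ and $q_-$ when $\log X_{n-k,n}\le\theta\log u'$, an event whose probability tends to one. The distance between the laws of the whole samples therefore tends to zero as well.

Finally, $\log(u'/u)=o(\bar s)$, and $tg'(t)/g(t)$ is bounded by (21). The two values of $\log x_{p_n}$ thus differ by
$$2A(u')^\rho g\big(s-\log(u'/u)\big)=(2+o(1))\,r_n.$$
For large $n$, no estimate can be within $(1-\eta)r_n$ of both. The two error probabilities then add up to at least $1-o(1)$, which proves (ii). ∎

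## Appendix

Let $H_0(t)=H(e^t)$ be the cumulative hazard function of $\log X$. Then
$$\kappa(y)=-H_0''(q(y))/H_0'(q(y))^2,$$
from which Table 1 follows by direct computation. The distribution $\mathcal D(\alpha,\beta)$ of Diebolt et al. (2008a) is defined by $H^{-1}(y)=y^{1/\alpha}(1+y^{-\beta})$, with $\alpha>0$, $0<\beta<1$ and $\alpha\beta\le1$. For suitable constants, it belongs to the class $\mathcal C$ of Section 4 for every $m$, with $\rho_i=-i\beta$ and $\rho=-(m+1)\beta$.

| Distribution | Equivalent of $\kappa(y)$ | Order of $\Lambda_q(y_k-1)^{1/2}$ |
|---|---|---|
| Absolute Gaussian, Gamma, Weibull, $\mathcal D(\alpha,\beta)$ | $-1/y$ | $(\log(n/k))^{-1/2}$ |
| Lognormal | $-1/(2y)$ | $(\log(n/k))^{-1/2}$ |
| Log-gamma with shape $\alpha\ne1$ | $(1-\alpha)/y^2$ | $(\log(n/k))^{-3/2}$ |
| Burr, $1-F(x)=(1+x^c)^{-\nu}$ | $-e^{-y/\nu}/\nu$ | $(k/n)^{1/\nu}$ |

Table 1: The von Mises function and the main term of the bound in Theorem 1.
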